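# An Efficient Approximation Scheme for Dynamic Assortment Optimization with Personalization under MNL Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who stocks at most $K$ units of substitutable products and then offers a personalized assortment to each of a random number of customers. There are $m$ customer types, each with its own Multinomial Logit (MNL) model. The best known guarantees, due to Sun, Udwani and Shen, are $\frac12(1-\frac1e)-\epsilon$ for a deterministic number of customers and $\frac14-\epsilon$ for a random one. We give a $(1-\epsilon)$-approximation whose runtime is $2^{\mathrm{poly}(m/\epsilon)}$ times a fixed polynomial in the input size. It allows any horizon distribution, nonstationary arrivals, and unrestricted prices and attraction parameters. The dependence on $m$ cannot be polynomial unless P $=$ NP. For unrestricted $m$, we give a polynomial-time $\frac12$-approximation that remains valid when customer types follow a Markov chain. It extends, with an $\epsilon$ loss, to budget constraints.

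## 1. Introduction

An online retailer commits to its inventory before it knows who will visit or how long demand will last. It can then decide which of the remaining products each visitor sees. The two decisions are linked: the value of a unit depends on how it will be rationed among customers, and the best assortment depends on the entire remaining stock.

Bai et al. (2025) introduced this joint problem. Sun, Udwani and Shen (2024) call it *dynamic assortment optimization with personalization* (DAP) and obtain the best known guarantees under MNL choice. They approximately optimize a fluid relaxation over inventories and then run an online policy. Each step loses a constant factor. Even for one customer type and a known number $T$ of customers, their guarantee is $1-\frac1e-\epsilon$.

We ask whether these losses are necessary. When the number of types is bounded, we show that both can be removed, whatever the distribution of $T$. When it is not, a single factor of two covers both steps.

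### 1.1. Main Results

Table 1 compares our guarantees with those of Sun et al. (2024).

| Setting | Deterministic $T$ | General distribution of $T$ |
|---|---|---|
| Cardinality, $m=1$ (Thm. 1) | $1-\frac1e-\epsilon\to\mathbf{1-\epsilon}$ | $\frac14-\epsilon\to\mathbf{1-\epsilon}$ |
| Cardinality, fixed $m$ (Thm. 1) | $\frac12(1-\frac1e)-\epsilon\to\mathbf{1-\epsilon}$ | $\frac14-\epsilon\to\mathbf{1-\epsilon}$ |
| Cardinality, any $m$ (Thm. 2) | $\frac12(1-\frac1e)-\epsilon\to\mathbf{\frac12}$ | $\frac14-\epsilon\to\mathbf{\frac12}$ |
| Budget, any $m$ (Thm. 3) | $\frac13(1-\frac1e)-\epsilon\to\mathbf{\frac12-\epsilon}$ | $\frac16-\epsilon\to\mathbf{\frac12-\epsilon}$ |

*Table 1. Previous and new approximation guarantees for DAP.*

Theorem 1 is our main result. The degree of the polynomial in its runtime depends on neither $m$ nor $\epsilon$. Superpolynomial dependence on $m$ is unavoidable unless P $=$ NP, because beating $1-\frac1e$ is NP-hard for unrestricted $m$ even when $T=1$ (El Housni and Topaloglu 2023). Theorems 2 and 3 also allow correlated arrivals.

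All ratios are measured against the best inventory and nonanticipative policy, as in the definition of DAP. The guarantees of Sun et al. also hold against a clairvoyant upper bound, and their algorithms are far faster than our scheme, whose constants are impractical.

### 1.2. Key Algorithmic Ideas

**Technical ideas for few types.** Small $K$ can be handled by enumeration. Large $K$ does not make the problem fluid, since an optimal solution may stock one unit of each of $K$ products. Moreover, the horizon distribution may spread revenue over many time scales.

We first separate sales by value. Sales worth much more than $\mathrm{OPT}/K$ are few, so a small safety stock covers them. The other sales are cheap enough that we may lose a small multiple of $K$ of them. For these sales, competition between products needs careful treatment only while the cumulative arrivals of a type are comparable to $K$. This leaves $\mathrm{poly}(m/\epsilon)$ relevant time blocks.

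We then guess the no-purchase probability of each type in each block. Given this guess, the problem splits into small Markov decision processes linked by a few linear constraints. The main difficulty is that an optimal policy chooses its no-purchase probabilities adaptively. We handle this with a dual certificate for each guess and a martingale bound that holds for all guesses at once.

**Technical ideas for many types.** We charge a fee for each sale and let every product solve its own dynamic program. The fees are chosen so that the total fee equals the total surplus of the products. Rounding the inventory creates correlations that last through the horizon. We control them by observing that a rounded-up unit affects our bound only while its product has made no sale.

### 1.3. Related Work

Bai et al. (2025) obtained $\frac14(1-\frac1e)$ for deterministic $T$. Feldman, Huang and Zhang (2026) treat general substitutable choice models, with MNL guarantees of about $0.243$ for deterministic $T$ and $0.216$ for horizons with increasing failure rate. For $T=1$, El Housni and Topaloglu (2023) give an approximation scheme for fixed $m$, and El Housni and Hennebelle (2026) give a $\frac12$-approximation for any $m$. The variant in which all stocked products must be shown has a separate literature (Aouad and Segev 2023, Sun et al. 2024, Sun and Udwani 2026). We do not study it here.

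We use several known ideas:

- The linear description of MNL sales is from Topaloglu (2013) and Gallego et al. (2015). Weighting sales by the survival probabilities of $T$ follows Bai et al. (2023).
- Combining exact dynamic programs for small capacities with constraints in expectation for large ones follows Anari et al. (2018). Our dual bounds are Lagrangian bounds for weakly coupled dynamic programs (Adelman and Mersereau 2008).
- Stocking a base quantity plus a multiple of expected demand appears in Feldman et al. (2026).
- Section 4 extends the threshold equation and negative association argument of El Housni and Hennebelle (2026) to many periods. Backward bid-price constructions for a *given* inventory appear in Rusmevichientong et al. (2020) and, with Markovian arrivals, in Jiang (2023). Our inventory coupling is in the style of Mahajan and van Ryzin (2001).

### 1.4. Outline

Section 2 defines the model. Section 3 develops the approximation scheme. Section 4 treats any number of types, and Section 5 treats budgets. Section 6 concludes. Deferred proofs are in the appendices.

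## 2. Model and Structural Properties

### 2.1. Problem Formulation

Product $i\in[n]$ has price $r_i\ge0$. A customer of type $k\in[m]$ who is offered $S$ buys $i\in S$ with probability
$$\phi_k(i,S)=\frac{v_{ki}}{1+\sum_{j\in S}v_{kj}},\qquad v_{ki}\ge0,$$
and leaves with the remaining probability $\phi_k(0,S)$. The type $k_t$ of customer $t$ equals $k$ with probability $\lambda_{k,t}$. Types are independent, except in Sections 4 and 5. The number of customers $T\le\bar T$ is independent of types and choices. Let $q_t=\mathbb P(T\ge t)$, with $q_{\bar T}>0$.

The seller first chooses $\mathbf c\in\mathbb Z_+^n$ subject to a cardinality constraint $\sum_ic_i\le K$ or a budget constraint $\sum_ib_ic_i\le B$, where $b_i>0$. A policy observes each customer's type and offers a set of in-stock products, without knowing $T$ or future types. We may therefore run every policy for $\bar T$ periods and credit $q_tr_i$ for a sale of $i$ in period $t$. Let OPT be the largest expected revenue over inventories and policies.

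The input lists the rational numbers $r_i,v_{ki},\lambda_{k,t},q_t$ and the constraint. Its size is $|I|$. No product needs more than $\bar T$ units, so we assume $K\le n\bar T$. We also assume $\mathrm{OPT}>0$.

### 2.2. Request Processes

We will modify policies by deleting, adding and postponing sales. To justify such operations, define
$$\mathcal P_k=\Big\{y\in\mathbb R_+^n:\ y_i\le v_{ki}y_0\ \ \forall i\Big\},\qquad\text{where }y_0:=1-\sum_{i\in[n]}y_i.$$
This set is convex and closed under decreasing coordinates.

A *request process* is a stochastic process with histories $\mathcal H_t$, which may include internal randomness, such that $k_t$ is independent of $\mathcal H_{t-1}$. It requests at most one product per period. Given $\mathcal H_{t-1}$ and $k_t=k$, its request probabilities $(y_{t,k,i})_i$ must lie in $\mathcal P_k$.

With inventory $\mathbf c$, the first $c_i$ requests for $i$ are served. Let $N_i(t)$ count the requests for $i$ through period $t$. The *value* of the process is $\sum_iF_i(c_i)$, where
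$$F_i(c)=r_i\sum_{t=1}^{\bar T}(q_t-q_{t+1})\,\mathbb E\min\{c,N_i(t)\}.\tag{1}$$

**Lemma 1.** *For any inventory, every policy defines a request process of equal value, and conversely. Moreover:*

*(i) Any selection, even in hindsight, of at most $c$ requests for $i$ has expected revenue at most $F_i(c)$.*

*(ii) $F_i(c')\ge(c'/c)F_i(c)$ whenever $0\le c'\le c$ and $c\ge1$.*

The proof is in Appendix A.

## 3. Dynamic Assortment with Few Customer Types

This section assumes a cardinality constraint. Let $1/\epsilon\ge10$ be an integer. All constants in $O(\cdot)$ are absolute. Round each $q_t$ down to a power of $1-\epsilon$. This loses a factor of at most $1-\epsilon$, and OPT now refers to the rounded instance. Section 4, which does not use this section, computes in polynomial time a number $\Theta$ with
$$\mathrm{OPT}\le\Theta\le2\,\mathrm{OPT}.$$

### 3.1. Small Capacity

Let $K_0=(m/\epsilon)^{50}$. When $K<K_0$, a dominance argument leaves few enough candidate products for enumeration.

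**Lemma 2.** *If $K<K_0$, an inventory and a policy with revenue at least $\mathrm{OPT}-O(\epsilon)\Theta$ can be computed in time $2^{\mathrm{poly}(m/\epsilon)}\mathrm{poly}(|I|)$.*

The proof is in Appendix B.1. From now on, $K\ge K_0$.

### 3.2. Time Blocks and a Smoothing Property

We use the parameters
$$\theta=\frac{\Theta}{\epsilon^2K},\quad \eta=\frac{\epsilon^3}{m},\quad L=\frac2{\epsilon^3},\quad \kappa=\frac{\epsilon^7}{m^2},\quad H=\frac{m^2}{\epsilon^7},\quad C=\frac1{\epsilon^6},\quad \gamma=\frac{\epsilon^3}{mLH^2C^2}.$$
Product $i$ is *premium* in period $t$ if $q_tr_i>\theta$, and *regular* otherwise. Its premium periods precede its regular periods.

**Phases.** The *mass* of a period–type pair $(t,k)$ is $\lambda_{k,t}$. The pair is *early* if $\sum_{s<t}\lambda_{k,s}<\eta K$, and *late* if this sum is at least $LK$. Let $t_k$ be the last early period of type $k$. A pair that is neither early nor late is *active* if $q_t\ge\kappa q_{t_k}$, and *idle* otherwise. For each type, the early pairs have total mass at most $2\eta K$, and the non-late pairs at most $2LK$.

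**Blocks.** A *level* is a maximal interval on which $q_t$ is constant. Each type is active in at most $1+\epsilon^{-1}\ln(1/\kappa)\le m/\epsilon^3$ levels. Cut the horizon at both ends of every level that contains an active pair. Also cut it after each period in which the cumulative active mass, over all types, reaches a new multiple of $\gamma K$. The resulting intervals are *blocks*. Each has active mass at most $2\gamma K$, and $q_t$ is constant on any block containing an active pair.

**Cells.** The early pairs of one type form an *early cell*. The active pairs of one type in one block form an *active cell*. We ignore cells of mass zero. For a cell $g$ of type $k$, write
$$v_{gi}=v_{ki},\qquad\Lambda_g=\sum_{(t,k)\in g}\lambda_{k,t},\qquad W_g=\sum_{(t,k)\in g}\lambda_{k,t}q_t.$$
There are at most $2m^2/\epsilon^3+2mL/\gamma+1$ blocks, so the number $G$ of cells is at most $m^7/\epsilon^{36}$. The choice of $K_0$ ensures
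$$K\ge\max\Big\{\frac1\eta,\ \frac1\gamma,\ \frac{2(G+1)}{\epsilon^9},\ \frac{mLH^4C^2}{\epsilon^5}\Big\}.\tag{2}$$

Define $\tilde v_{ki}(c)=v_{ki}\mathbf 1\{v_{ki}\le\epsilon c/K\}$. The next lemma shows that, after the early phase, a regular product never needs to sell much faster than its share of the total stock.

**Lemma 3 (Smoothing).** *There are a feasible $\mathbf c$ and a request process of value at least $\mathrm{OPT}-O(\epsilon)\Theta$ such that, on every sample path:*

*(i) product $i$ is requested at most $c_i$ times, and $y_{t,k,0}\ge2\epsilon$ in every pair;*

*(ii) in late pairs, $y_{t,k,i}\le\tilde v_{ki}(c_i)$;*

*(iii) there are no requests in idle pairs;*

*(iv) in active pairs where $i$ is regular, $y_{t,k,i}\le\min\{v_{ki},Hc_i/K\}\,y_{t,k,0}$.*

The proof is in Appendix B.2.

### 3.3. The Relaxation

Let $\mathcal U=\{2\epsilon,3\epsilon,\dots,1\}^G$. A vector $u\in\mathcal U$ guesses the no-purchase probability of every cell.

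A stock of $c\ge1$ units of product $i$ is divided into $\ell(c)=\lceil c/C\rceil$ *lots*. Each lot $j$ has $a_j=\lfloor c/\ell(c)\rfloor\le C$ units. In an active cell $g$ where $i$ is regular, the lot has weight
$$w_{gj}=\frac{\min\{v_{gi},Hc/K\}}{\ell(c)}\le\omega:=\frac{HC}{K}\le\epsilon.$$
In all other cells, $w_{gj}=0$. We call those other cells *direct for $i$*.

Given $u$, a *plan* for $(i,c)$ has two parts.

1. **Direct requests.** In each direct cell $g$, the product is requested with a chosen probability $s_g\in[0,u_gv_{gi}]$. Put $s_g=0$ in the remaining cells. In each late pair $(t,k)$ where $i$ is premium, it is requested with probability $\tilde v_{ki}(c)$. The plan credits all these requests without using inventory.

2. **Lot requests.** All lots follow the same rule. At the start of each block, a lot chooses the active cells of that block in which it is *on*. The choice may be random and may depend on the lot's remaining units. In a pair belonging to such a cell $g$, the lot is requested with probability $u_gw_{gj}$. In a late pair $(t,k)$ where $i$ is regular, it is requested with probability $\tilde v_{ki}(c)/\ell(c)$. It gets no other requests and serves its first $a_j$.

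The plan's *value* is its expected credited revenue. Its *load* in cell $g$ is
$$s_g+\ell(c)\,u_gw_{gj}\,\mathbb P(j\text{ is on in }g).$$
The plan for $c=0$ has zero value and load. We choose a plan for each $i$ and $c\in\{0,\dots,K\}$, together with weights $\nu_{ic}\ge0$:
$$\mathrm{LP}(u)=\max\Big\{\sum_{i,c}\nu_{ic}\,\mathrm{value}_{ic}:\ \sum_c\nu_{ic}=1\ \forall i;\ \ \sum_{i,c}c\,\nu_{ic}\le K;\ \ \sum_{i,c}\nu_{ic}\,\mathrm{load}_{ic,g}\le1+\epsilon-u_g\ \forall g\Big\}.\tag{3}$$

A lot is a Markov decision process with at most $C+1$ states and $2^m$ actions per block. Its rewards and transitions are computed by a recursion over the periods of the block. Take as variables $\nu_{ic}$, the products $\nu_{ic}s_g$, and the state–action probabilities multiplied by $\nu_{ic}$. Then (3) is a linear program of size $2^m\mathrm{poly}(|I|,1/\epsilon)$.

**Lemma 4.** $\max_{u\in\mathcal U}\mathrm{LP}(u)\ge\mathrm{OPT}-O(\epsilon)\Theta$.

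A policy can correlate its no-purchase probabilities with the remaining stock, so the lemma does not follow by taking expectations. The proof, in Appendix B.3, bounds the gain from this correlation by $2\theta\sqrt{K\ln|\mathcal U|}$.

### 3.4. Transforming the Solution of the Relaxation

Few products are fractional in a basic solution of (3). Realized loads are concentrated because each lot has small weight. Premium requests number at most $\epsilon^2K$ in expectation once their revenue is capped at $\Theta$. Appendix B.4 combines these facts to prove the following.

**Lemma 5.** *From an optimal solution of (3), one can compute a feasible inventory and a policy with revenue at least $\min\{\mathrm{LP}(u),\Theta\}-O(\epsilon)\Theta$. The construction, and each step of the policy, take time polynomial in the size of (3).*

**Overall Performance Guarantee.** The complete algorithm is as follows.

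> **Algorithm 1.** Round the $q_t$ and compute $\Theta$. If $K<K_0$, apply Lemma 2. Otherwise, solve (3) for every $u\in\mathcal U$ and apply Lemma 5 to the solution of largest value.

**Theorem 1.** *Consider DAP under a cardinality constraint, with $m$ customer types and any distribution of $T$. For every $\epsilon\in(0,1)$, a deterministic algorithm computes a feasible inventory and a randomized policy with expected revenue at least $(1-\epsilon)\mathrm{OPT}$. Both the algorithm and the policy run in time $2^{\mathrm{poly}(m/\epsilon)}\mathrm{poly}(|I|)$.*

*Proof.* By Lemmas 2, 4 and 5, Algorithm 1 earns at least $\mathrm{OPT}-O(\epsilon)\Theta=(1-O(\epsilon))\mathrm{OPT}$ in the rounded instance. Undoing the rounding can only increase its revenue, and it increases the optimum by a factor of at most $1/(1-\epsilon)$. The runtime follows from $|\mathcal U|\le\epsilon^{-G}$. Rescaling $\epsilon$ completes the proof. ∎

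## 4. Dynamic Assortment with Many Customer Types

We now let the types follow a known Markov chain with transition matrices $P_t$, unaffected by offers and purchases. We still write $\lambda_{k,t}=\mathbb P(k_t=k)$. Independent arrivals are a special case. A horizon that depends on the types can be represented by an absorbing type with zero attraction parameters.

### 4.1. A Product-Level Relaxation

Let $p_{ki}=v_{ki}/(1+v_{ki})$, which bounds $\phi_k(i,S)$ for every $S$. For each product $i$, let $\nu_i$ be a distribution of initial stock on $\{0,\dots,\bar T\}$. Let $\mu_{it}(k,x)$ represent the probability that $k_t=k$ and $x$ units remain. Let $y_{it}(k,x)$ represent the probability that, in addition, a unit is sold, with $y_{it}(k,0)=y_{it}(k,\bar T+1)=0$. Define $\Theta$ as the maximum of $\sum q_tr_i\,y_{it}(k,x)$ subject to
$$\begin{aligned}
&\mu_{i1}(k,x)=\lambda_{k,1}\nu_{ix},\qquad 0\le y_{it}(k,x)\le p_{ki}\,\mu_{it}(k,x),\\
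&\mu_{i,t+1}(k',x)=\sum_kP_t(k,k')\big[\mu_{it}(k,x)-y_{it}(k,x)+y_{it}(k,x+1)\big],\\
&\sum_{i,x}y_{it}(k,x)\le\lambda_{k,t},\qquad\sum_{i,x}x\,\nu_{ix}\le K.
\end{aligned}\tag{4}$$
Every feasible inventory and policy give a solution of equal value, so $\Theta\ge\mathrm{OPT}$.

Take an optimal solution and let $\bar c_i=\sum_xx\,\nu_{ix}$. We round it by pivotal sampling (Srinivasan 2001). Given marginals with an integer sum, this procedure returns Bernoulli variables $\xi_i$ with those marginals and exactly that sum. They are *negatively associated*: nondecreasing functions of disjoint sets of coordinates have nonpositive covariance (Dubhashi et al. 2007, Kramer et al. 2011).

Apply it to the fractional parts of $\bar{\mathbf c}$, with a dummy coordinate that rounds their sum up. Stock $\hat c_i=\lfloor\bar c_i\rfloor+\xi_i$. Then $\mathbb E\hat c_i=\bar c_i$, and $\sum_i\hat c_i\le K$ always.

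### 4.2. The Online Policy and Overall Performance Guarantee

Charge a fee $z_{tk}\ge0$ for a sale in pair $(t,k)$. A product sold on its own then has the value function
$$V_{it}(k,x)=\bar V_{it}(k,x)+p_{ki}\,\sigma_{it}(k,x),\qquad \bar V_{it}(k,x)=\sum_{k'}P_t(k,k')V_{i,t+1}(k',x),\tag{5}$$
with $\bar V_{i\bar T}=0$. Here $\sigma_{it}(k,0)=0$ and, for $x\ge1$,
$$\sigma_{it}(k,x)=\big(q_tr_i-z_{tk}-\bar V_{it}(k,x)+\bar V_{it}(k,x-1)\big)^+.$$
Working backward in time, choose the fees to satisfy
$$z_{tk}=\sum_ip_{ki}\,\mathbb E\,\sigma_{it}(k,\hat c_i).\tag{6}$$
The right side is nonnegative, continuous, piecewise linear and nonincreasing in $z_{tk}$. The root is therefore unique and can be found by sorting the breakpoints. The fees do not depend on the realization of $\hat{\mathbf c}$.

Let $X_{it}$ be the remaining stock of $i$ at the start of period $t$. The policy offers
$$S_t=\{i:\sigma_{it}(k_t,X_{it})>0\}.$$
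Write $\bar z=\sum_{t,k}\lambda_{k,t}z_{tk}$, $V_i(x)=\sum_k\lambda_{k,1}V_{i1}(k,x)$ and $\psi_k(S)=1-\phi_k(0,S)$. The next two lemmas are proved in Appendix C.

**Lemma 6.** *Each $\sigma_{it}(k,\cdot)$ is nondecreasing. Moreover, $\sum_i\mathbb EV_i(\hat c_i)=\bar z\ge\Theta/2$.*

**Lemma 7.** *Conditional on $k_t=k$, every product $i$ satisfies*
$$\mathbb E\big[\sigma_{it}(k,X_{it})\,\psi_k(S_t\setminus\{i\})\big]\le\mathbb E[\sigma_{it}(k,\hat c_i)]\;\mathbb E[\psi_k(S_t)].$$

**Theorem 2.** *Under a cardinality constraint, DAP has a randomized polynomial-time $\frac12$-approximation for any number of types, any distribution of $T$, and Markovian arrivals. Moreover, $\mathrm{OPT}\le\Theta\le2\,\mathrm{OPT}$.*

*Proof.* Condition on the history before customer $t$ chooses, including $k_t=k$. Write $\sigma_i=\sigma_{it}(k,X_{it})$. By (5), the expected revenue of period $t$ plus the expected change in $\sum_iV_{it}(k_t,X_{it})$ equals
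$$\sum_{i\in S_t}\phi_k(i,S_t)(z_{tk}+\sigma_i)-\sum_ip_{ki}\sigma_i.$$
Since $1+a+b\le(1+a)(1+b)$ for $a,b\ge0$, each $i\in S_t$ has $\phi_k(i,S_t)\ge p_{ki}\,\phi_k(0,S_t\setminus\{i\})$. The expression above is thus at least
$$z_{tk}\,\psi_k(S_t)-\sum_ip_{ki}\,\sigma_i\,\psi_k(S_t\setminus\{i\}).$$
By Lemma 7 and (6), this has nonnegative expectation given $k_t=k$. Summing over periods, the expected revenue is at least $\sum_i\mathbb EV_i(\hat c_i)\ge\Theta/2$. Since $\hat{\mathbf c}$ is always feasible, this also gives $\mathrm{OPT}\ge\Theta/2$. ∎

## 5. Extension to Budget Constraints

The revenue analysis in Section 4 uses only the marginals and the negative association of the rounding. It therefore applies to independent rounding as well. For a budget constraint, we combine independent rounding with enumeration of the most valuable products.

**Theorem 3.** *Under a budget constraint, DAP has a randomized $(\frac12-\epsilon)$-approximation running in time $|I|^{O(\epsilon^{-4})}$, for any number of types, any distribution of $T$, and Markovian arrivals. The inventory always satisfies the budget.*

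The proof is in Appendix C.3.

## 6. Conclusion

Under a cardinality constraint, DAP with a bounded number of MNL types can be approximated arbitrarily well for every horizon distribution. Two extensions of Theorem 1 remain open. The first is a budget constraint, where safety stock for a single product may be expensive. The second is correlated arrivals. It would also be useful to reduce the dependence on $m$ and $\epsilon$ to a practical level.

## Appendix A. Proof of Lemma 1

The purchase probabilities of any assortment lie in $\mathcal P_k$, so the sales of a policy form a request process.

Conversely, take $y\in\mathcal P_k$. For $s\in[0,y_0]$, let $S(s)=\{i:y_i>sv_{ki}\}$. Draw $s$ with density $1+\sum_{i\in S(s)}v_{ki}$, which integrates to $y_0+\sum_iy_i=1$. Offering $S(s)$ sells $i$ with probability
$$\int_0^{y_0}v_{ki}\mathbf 1\{i\in S(s)\}\,ds=y_i.$$
This uses at most $n+1$ assortments, all contained in the support of $y$.

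To implement a request process, maintain a simulated history. In each period, set the coordinates of sold-out products to zero and realize the resulting vector as above. If the customer buys, record that product as the request. Otherwise, draw the outcome from the original vector conditioned on being either no request or a sold-out product. Then draw the internal variables from their conditional law. The simulated history has the correct distribution, and the sales are exactly the served requests.

Part (i) holds because $q_t$ is nonincreasing, so the first requests are the most valuable. Part (ii) holds because (1) is concave in $c$ and vanishes at zero. ∎

## Appendix B. The Approximation Scheme: Proofs

### B.1. Proof of Lemma 2

Let $\hat v_{ki}=\min\{v_{ki},1/\epsilon\}$ and $\rho_{ki}=r_i\hat v_{ki}\sum_t\lambda_{k,t}q_t$. Offering only $i$, to type $k$ in its best period, earns at least $\epsilon\rho_{ki}/(2\bar T)$. Hence $\rho_{ki}\le2\bar T\Theta/\epsilon$.

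Call $\rho_{ki}$ *negligible* if it is below $\epsilon\Theta/(mK)$. Put the negligible values in one bucket, and divide the others into buckets of ratio $1+\epsilon$. There are $D=O(\epsilon^{-1}\log(mK\bar T/\epsilon))$ buckets. Two products are in the same *class* if their buckets agree for every type. Keep the $K$ highest-priced products of each class, or all of them if there are fewer.

Start from an optimal solution and delete each request independently with probability $\epsilon$. Then $y_0\ge\epsilon$, so $y_i\le\hat v_{ki}y_0$. Requests for $i$ from type $k$ now earn at most $\rho_{ki}$. At most $K$ products are stocked, so deleting the requests with negligible $\rho_{ki}$ loses at most $\epsilon\Theta$.

Map the stocked products injectively to kept products, $i\mapsto i'$, within classes and with $r_{i'}\ge r_i$. Stock $c_i$ units of $i'$. Turn each request for $i$ into one for $i'$ with probability $r_i/((1+\epsilon)r_{i'})$, and delete it otherwise. The result is a request process, because nonnegligible values in a common bucket satisfy $r_i\hat v_{ki}\le(1+\epsilon)r_{i'}\hat v_{ki'}$. Its revenue is smaller by the factor $1+\epsilon$.

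It therefore suffices to enumerate the at most $(KD^m+1)^K$ inventories on kept products. For each, the exact dynamic program has at most $2^K$ inventory states and $2^K$ assortments. Finally, $(1+\ln\bar T)^{mK}\le(mK)!\,e\bar T$, which gives the runtime. ∎

### B.2. Proof of Lemma 3

Fix an optimal inventory $\mathbf c$, and run its optimal policy as a request process in the background.

**Step 1: Late pairs.** Call $(k,i)$ *attractive* if $v_{ki}>\epsilon c_i/K$. Let $e_{ki}=\epsilon c_i/(2K)$ for attractive $(k,i)$, and $e_{ki}=0$ otherwise. Since $\sum_ie_{ki}\le1/2$, the vector $e_k$ lies in $\mathcal P_k$.

In each period, independently, copy the background outcome with probability $1-3\epsilon$, make no request with probability $2\epsilon$, and draw from $e_{k_t}$ with probability $\epsilon$. Then delete all requests in late pairs for attractive $(k,i)$.

We compare each term of (1) with its original value. Fix $t$ and a product with $c_i\ge1$.

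- Suppose no type $k$ with $(k,i)$ attractive is late by period $t$. Then the copied requests preserve a $1-3\epsilon$ fraction of the term.
- Otherwise, fix such a type. Its non-late pairs precede $t$ and have mass at least $LK$. In them, the draws from $e_k$ generate independent requests for $i$ with total mean at least $\epsilon e_{ki}LK=c_i/\epsilon$. Route each to a uniformly random unit of $i$. Every unit is requested with probability at least $1-e^{-1/\epsilon}\ge1-\epsilon$. Thus $\mathbb E\min\{c_i,N_i(t)\}\ge(1-\epsilon)c_i$.

The value is therefore at least $(1-3\epsilon)\mathrm{OPT}$. Deleting all unserved requests gives (i) and (ii).

**Step 2: Idle pairs.** Suppose type $k$ has an idle pair. Its early mass is then between $\eta K$ and $2\eta K$. Let $R_k$ be its largest one-customer revenue over assortments of size at most $K$, attained by $S$.

Consider an auxiliary process that draws from $\phi_k(\cdot,S)$ in the early pairs of type $k$ and does nothing else. Let $d_i$ be its expected number of requests for $i$. Stock $1+\lfloor2d_i\rfloor$ units of each $i\in S$, which is at most $2K$ units in total. By independence across periods and Markov's inequality, each request is served with probability at least $1/2$. By Lemma 1(ii), keeping the $K$ units with the highest value per unit retains at least half of the value. Hence
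$$\mathrm{OPT}\ge\eta Kq_{t_k}R_k/4.$$

In the process from Step 1, every request vector is a mixture of assortments of size at most $K$ (Appendix A). So the idle pairs of type $k$ earn at most
$$2LK\kappa q_{t_k}R_k\le16\epsilon\,\mathrm{OPT}/m.$$
Deleting all idle requests gives (iii) and loses $O(\epsilon)\Theta$.

**Step 3: Active pairs.** For each type $k$ and each level in which it is active, create an empty queue of capacity $Q=\lceil K/(\epsilon H)\rceil$. Suppose that, in an active pair, the process requests a regular product $i$ with $v_{ki}>Hc_i/K$.

- If the queue is not full, add $i$ to it and make no request.
- If it is full, request a uniformly random entry and replace that entry by $i$.

Discard the queue when the level ends.

This modification does not decrease $y_0$ or increase the number of requests for any product. A queue holds at most $c_i$ copies of $i$. The affected coordinates therefore satisfy
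$$y_i\le c_i/Q\le\epsilon Hc_i/K\le(Hc_i/K)\,y_0.$$
Thus we still have a request process, and (iv) holds.

Postponing a request within a level does not change its revenue. There are at most $m^2/\epsilon^3$ queues, and each discards at most $Q$ requests worth at most $\theta$. The loss is at most $(m^2/\epsilon^3)Q\theta\le2\epsilon\Theta$. ∎

### B.3. Proof of Lemma 4

Take the inventory $\mathbf c$ and the process of Lemma 3. Sums over products below include only stocked products.

**Step 1: Passing to lots.** A request is *direct* if its pair is early or its product is premium. Route every other request to a uniformly random lot of its product. Delete it if that lot has already received $a_j$ requests.

Nothing is lost when $c_i\le C$. Otherwise, the number routed to a lot is dominated by a binomial variable with mean at most $a_j+1$ and variance at most $C$. Its expected excess over $a_j$ is at most $1+\sqrt C$. There are at most $2c_i/C$ lots of product $i$, so the total revenue loss is at most $4K\theta/\sqrt C=4\epsilon\Theta$.

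Next, add requests in late pairs so that every lot of a regular product, empty or not, is requested with conditional probability exactly $\tilde v_{ki}(c_i)/\ell(c_i)$. This is possible with at most one request per period, by Lemma 3(ii) and $\sum_i\tilde v_{ki}(c_i)\le\epsilon$. Each lot serves its first $a_j$ requests, so its revenue $\mathrm{Rev}_j$ does not decrease. There are still at most $K$ lot requests in active pairs.

Let $\bar y_{g0},\bar y_{gi},\bar y_{gj}$ be the averages over cell $g$, with weights $\lambda_{k,t}q_t/W_g$, of three conditional probabilities: $y_{t,k,0}$ from Lemma 3, that of a direct request for $i$, and that of a request for lot $j$. These averages are random. Round $\bar y_{g0}$ up to a multiple $U_g$ of $\epsilon$. Then $U\in\mathcal U$ and
$$\bar y_{gi}\le U_gv_{gi},\qquad\bar y_{gj}\le U_gw_{gj},\qquad\sum_i\bar y_{gi}+\sum_j\bar y_{gj}\le1+\epsilon-U_g.\tag{7}$$
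Let $Y_0$ be the revenue that plans with stock $\mathbf c$ credit to late direct requests. Define
$$Y=Y_0+\sum_{g,i}W_gr_i\bar y_{gi}+\sum_j\mathrm{Rev}_j.$$
We have shown that $\mathbb EY\ge\mathrm{OPT}-O(\epsilon)\Theta$.

**Step 2: A certificate for each guess.** Fix $u\in\mathcal U$ and restrict (3) to the stock vector $\mathbf c$. Strong duality gives multipliers $z_g\ge0$ for the load constraints such that
$$\mathrm{LP}(u)\ge Y_0+\sum_gz_g(1+\epsilon-u_g)+\sum_i\sum_{g\text{ direct for }i}u_gv_{gi}(W_gr_i-z_g)^++\sum_jV_{j1}(a_j).\tag{8}$$
Here $V_{jb}(x)$ is the optimal value of lot $j$ from block $b$ onward with $x$ units, when being on in cell $g$ costs $z_gu_gw_{gj}$. It is zero after the last block.

Fix a lot $j$ of product $i$, a block $b$, and the lot's stock $x$ at the start of that block. For a set $E$ of periods of the block in which $i$ is regular, define
$$\Psi(E)=\sum_{t\text{ among the first }x\text{ elements of }E}q_tr_i+V_{j,b+1}\big((x-|E|)^+\big).$$
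A lot can copy the decisions of a lot with one more or one fewer unit. The two pay the same costs and differ by at most one sale. Hence an extra unit raises $V_{j,b+1}$ by an amount in $[0,q_tr_i]$, for every $t$ in block $b$.

Adding a period to $E$ either sells one more unit, moves a sale earlier, or changes nothing. In each case, *it raises $\Psi$ by an amount in $[0,\theta]$*.

**Step 3: Linearizing within a block.** Let $E$ and $A$ be the sets of periods of the block in which the lot receives late and active requests, respectively. If the block has an active pair and $i$ is regular there, $\Psi$ depends only on cardinality. In that case, let $\beta=\Psi(\{t\})-\Psi(\emptyset)$. Otherwise, $A=\emptyset$ and we let $\beta=0$. The bound on increments gives
$$\big|\Psi(E\cup A)-\Psi(E)-\beta|A|\big|\le\chi_{jb}:=\theta\,\mathbf 1\{x>0\}\Big(|A|\,\mathbf 1\{E\ne\emptyset\}+\binom{|A|}2\Big).\tag{9}$$

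Let $h_b$ be $\omega$ times the active mass of the block, and let $\pi_{jb}=\mathbb P(E\ne\emptyset)$. Two facts hold both in the process of Step 1 and under any action of the lot's decision process:

- The conditional probability of an active request in a period is at most $\omega$ times that period's active mass.
- Late requests have deterministic conditional probabilities, which are the same in the two processes.

Consider separately a late request before and after each active request. Conditional on the history at the start of the block, we obtain in both processes
$$\mathbb E\chi_{jb}\le e_{jb}:=\theta\,\mathbf 1\{x>0\}\big(2h_b\pi_{jb}+h_b^2/2\big).\tag{10}$$

One available action is to be on exactly in the cells with $\Lambda_g\beta>z_g$. Applying (9) and (10) to this action gives
$$V_{jb}(x)\ge\bar\Psi+\sum_{g\text{ in }b}u_gw_{gj}(\Lambda_g\beta-z_g)^+-e_{jb}.\tag{11}$$
Here $\bar\Psi$ is the mean of $\Psi(E)$ given $x$, and the sum is over the active cells of the block.

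Return to the process of Step 1. The lot's revenue in the block plus its continuation value is $\Psi(E\cup A)$. On the event $U=u$, (7) gives
$$\Lambda_g\beta\,\bar y_{gj}\le u_gw_{gj}(\Lambda_g\beta-z_g)^++z_g\bar y_{gj}.$$
Combine this with (9) and (11), and telescope over blocks. On the event $U=u$,
$$\sum_j\mathrm{Rev}_j\le\sum_jV_{j1}(a_j)+\sum_{g,j}z_g\bar y_{gj}+\Delta^u+\mathrm{Err},$$
where
$$\Delta^u=\sum_{j,b}\Big[\Psi(E)-\bar\Psi+\beta\Big(|A|-\sum_{g\text{ in }b}\Lambda_g\bar y_{gj}\Big)\Big],\qquad\mathrm{Err}=\sum_{j,b}(\chi_{jb}+e_{jb}).$$
On the same event, direct requests satisfy $W_gr_i\bar y_{gi}\le u_gv_{gi}(W_gr_i-z_g)^++z_g\bar y_{gi}$. By (7) and (8), $Y\le\mathrm{LP}(u)+\Delta^u+\mathrm{Err}$ there. Each $\Delta^u$ is defined on every sample path, and Err does not depend on $u$. Hence, always,
$$Y\le\max_u\mathrm{LP}(u)+\max_u\Delta^u+\mathrm{Err}.\tag{12}$$

**Step 4: The linearization error.** A lot that enters a block nonempty and receives a late request sells a unit in that block. Thus $\mathbb E\sum_{j,b}\mathbf 1\{x>0\}\pi_{jb}\le K$. We also have $h_b\le2\gamma HC$ and $\sum_bh_b\le2mLHC$, and there are at most $K$ lots. By (10),
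$$\mathbb E\,\mathrm{Err}\le2\theta K\cdot2\gamma HC\,(2+mLHC)\le8\epsilon\Theta.$$

**Step 5: A bound uniform over guesses.** Fix $u$. We define a variable $\xi_t$ for each period.

- If period $t$ has an active request for lot $j$, let $\xi_t$ be that lot's current $\beta$.
- If it has a late request for $j$, let
$$\xi_t=\mathbb E\big[\Psi(E_{<t}\cup\{t\}\cup E'_{>t})-\Psi(E_{<t}\cup E'_{>t})\big].$$
Here $E_{<t}$ is the lot's set of earlier late requests in the block. The expectation is only over $E'_{>t}$, an independent copy of its later ones.
- Otherwise, let $\xi_t=0$.

The late-request indicators of a lot have deterministic conditional probabilities. Revealing them one at a time expresses $\Psi(E)-\bar\Psi$ as the sum of the lot's late terms minus their conditional means. Also, $q_t$ is constant on an active cell, so $\Lambda_g\bar y_{gj}$ is the sum of the lot's conditional request probabilities in that cell. Therefore
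$$\Delta^u=\sum_t\big(\xi_t-\mathbb E[\xi_t\mid\mathcal H_{t-1}]\big).$$

Every $\xi_t$ lies in $[0,\theta]$. There are at most $K$ active lot requests. A late request has $\xi_t>0$ only if it is among the lot's first $x$ late requests in the block, and there are at most as many of these as units sold. Hence $\sum_t\xi_t^2\le2K\theta^2$.

For $a\ge0$, we have $e^{a-a^2/2}\le1+a$. So for $\zeta>0$,
$$\mathbb E\big[e^{\zeta\xi_t-\zeta^2\xi_t^2/2}\mid\mathcal H_{t-1}\big]\le e^{\zeta\mathbb E[\xi_t\mid\mathcal H_{t-1}]}.$$
Iterating gives $\mathbb Ee^{\zeta\Delta^u}\le e^{\zeta^2K\theta^2}$. By Jensen's inequality, $\mathbb E\max_u\Delta^u\le\ln|\mathcal U|/\zeta+\zeta K\theta^2$. By (2), $\ln|\mathcal U|\le G/\epsilon\le\epsilon^6K$. Optimizing $\zeta$ yields
$$\mathbb E\max_u\Delta^u\le2\theta\sqrt{K\ln|\mathcal U|}\le2\epsilon\Theta.$$
Taking expectations in (12) proves the lemma. ∎

### B.4. Proof of Lemma 5

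**Step 1: Rounding.** Fix the plans of an optimal solution, and replace $\nu$ by a basic optimal solution of the remaining program in $\nu$. It has at most $n+G+1$ positive entries. Thus at most $G+1$ products use several plans, and at most $2(G+1)$ entries are fractional.

For each $(i,c)$, create $\lfloor\nu_{ic}\ell(c)\rfloor$ lots with the size, request probabilities and rule of that plan. Average the direct request probabilities of product $i$ with weights $\nu_{ic}$. No load increases, and the value falls by at most $2(G+1)C\theta\le\epsilon\Theta$. Let $c_i^0=\lceil\sum_cc\,\nu_{ic}\rceil$. The construction has these properties:

- The lots of $i$ hold at most $c_i^0$ units, and $\sum_ic_i^0\le(1+\epsilon)K$.
- There are at most $K$ lots, and $\sum_jw_{gj}\le H$ in each cell.
- The request probabilities of product $i$ and its lots total at most $u_gv_{gi}$ in cell $g$, and at most $v_{ki}$ in a late pair of type $k$.
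- In a late pair, all request probabilities total at most $\epsilon$.

Delete direct requests in early pairs where the product is regular. This loses at most $2m\eta K\theta=2\epsilon\Theta$. All remaining direct requests are premium. If their credited revenue exceeds $\Theta$, scale down their probabilities until it equals $\Theta$.

Let $\Pi_i$ be the resulting planned revenue of product $i$, and $d_i$ its expected number of direct requests. Then
$$\sum_i\Pi_i\ge\min\{\mathrm{LP}(u),\Theta\}-3\epsilon\Theta,\qquad\sum_id_i\le\Theta/\theta=\epsilon^2K.$$
Set $c_i^+=c_i^0+\lfloor d_i/\epsilon\rfloor$, so that $\sum_ic_i^+\le(1+2\epsilon)K$. Products with $c_i^0=0$ have no requests and are discarded. The others satisfy $d_i\le\epsilon c_i^+$.

**Step 2: A virtual process.** At the start of each block, the lots draw their decisions independently. Let $Z_g$ be the resulting total request probability in active cell $g$. Call $g$ *overloaded* if $Z_g>1+2\epsilon-u_g$.

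Outside overloaded cells, the prescribed probabilities sum to at most one, because $u_g\ge2\epsilon$. There we draw at most one virtual request with those probabilities. In an overloaded cell, we draw at most one direct request and an independent request indicator for each lot, again with the prescribed probabilities. Lots update their virtual stock using all virtual requests.

Each lot, with state consisting of its stock and current decision, is then a Markov chain with respect to the full history. It has exactly its planned law. In particular, $\mathbb EZ_g\le1+\epsilon-u_g$.

**Step 3: Overloads are rare.** Fix $g$. Up to a constant, $Z_g=\sum_jA_j$, where $A_j=u_gw_{gj}\mathbf 1\{j\text{ is on in }g\}\in[0,\omega]$. The conditional expectation of $A_j$ at any earlier time depends only on the state of lot $j$. Consider the increments of these martingales.

At the start of a block, the increments are conditionally independent. In a period, the increment for lot $j$ is $\alpha_j(O_j-p_j)$. Here $O_j$ is its request indicator, $p_j\le1/2$ is the conditional mean of $O_j$, and $\alpha_j$ is determined by the past.

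Given also the type, the $O_j$ are either mutually exclusive or independent, and their means sum to at most $H$. Apply Cauchy–Schwarz to the cross terms and average over the type. Conditional on the past,
$$\mathrm{Var}\Big(\sum_j\alpha_jO_j\Big)\le\mathbb E\Big(\sum_j\alpha_jO_j\Big)^2\le(1+H)\sum_j\alpha_j^2p_j\le2(1+H)\sum_j\mathrm{Var}(\alpha_jO_j).$$
Summing the variances of the martingale increments over time gives
$$\mathrm{Var}\,Z_g\le2(1+H)\sum_j\mathrm{Var}A_j\le HK\omega^2=H^3C^2/K.$$
By Chebyshev's inequality, $g$ is overloaded with probability at most $H^3C^2/(\epsilon^2K)$.

Let $e_i$ be the expected sum of $q_tr_i$ over lot requests for $i$ in overloaded cells. Overload is determined at the start of the block, so (2) gives
$$\sum_ie_i\le\theta\cdot2mLK\cdot H\cdot\frac{H^3C^2}{\epsilon^2K}\le2\epsilon\Theta.$$

**Step 4: The real process.** Discard lot requests in overloaded cells. Keep every other virtual request independently with probability $1-2\epsilon$. In a cell $g$, the resulting probabilities satisfy
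$$y_0\ge1-(1-2\epsilon)(1+2\epsilon-u_g)\ge(1-2\epsilon)u_g,\qquad y_i\le(1-2\epsilon)u_gv_{gi}.$$
In a late pair, $y_0\ge1-\epsilon$ and $y_i\le(1-2\epsilon)v_{ki}$. So this is a request process. Apart from independent draws, it has $O(n+K)$ outcomes per period and type. The simulation in Lemma 1 is therefore efficient.

**Step 5: Revenue.** Let $D_i$ be the number of virtual direct requests for $i$. Select the first $c_i^+$ of them. Also select the $(c_i^+-D_i)^+$ most valuable virtual sales of the lots of $i$, or all of these sales if there are fewer. At most $c_i^+$ requests are selected.

Direct requests for $i$ are independent across periods. By Markov's inequality, each is selected with probability at least $1-d_i/c_i^+\ge1-\epsilon$.

The selected lot sales carry at least a $1-D_i/c_i^+$ fraction of the lots' revenue. Moreover, $D_i$ is independent of the trajectory of each lot of $i$. Indeed, while $i$ is premium, the lot receives no requests, and its decisions and the direct requests have deterministic conditional laws. Afterward there are no direct requests for $i$, and the lot evolves from its own state. The selection thus has expected revenue at least $(1-\epsilon)\Pi_i$.

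Accounting for Step 4 and applying Lemma 1(i),
$$F_i(c_i^+)\ge(1-3\epsilon)\Pi_i-e_i.$$
Finally, give each unit of $i$ the score $\Pi_i/c_i^+$. Let $\mathbf c$ consist of the $K$ highest-scoring units, or all units if there are fewer. By Lemma 1(ii),
$$\sum_iF_i(c_i)\ge\frac{1-3\epsilon}{1+2\epsilon}\sum_i\Pi_i-2\epsilon\Theta\ge\min\{\mathrm{LP}(u),\Theta\}-O(\epsilon)\Theta.\qquad∎$$

## Appendix C. Many Customer Types: Proofs

### C.1. Proof of Lemma 6

For $x\ge1$, equation (5) reads
$$V_{it}(k,x)=(1-p_{ki})\bar V_{it}(k,x)+p_{ki}\max\{\bar V_{it}(k,x),\ q_tr_i-z_{tk}+\bar V_{it}(k,x-1)\}.$$
Suppose $\bar V_{it}(k,\cdot)$ is concave. Taking the maximum inserts $q_tr_i-z_{tk}$ into its sorted sequence of increments, which preserves concavity. By backward induction, all value functions are concave. Hence $\sigma_{it}(k,\cdot)$ is nondecreasing.

Unrolling (5) gives $V_i(x)=\sum_{t,k}\lambda_{k,t}p_{ki}\sigma_{it}(k,x)$. By (6), $\sum_i\mathbb EV_i(\hat c_i)=\bar z$.

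Now attach the multipliers $z_{tk}$ to the constraints $\sum_{i,x}y_{it}(k,x)\le\lambda_{k,t}$ in (4). For each product, the first two lines of (4) describe a policy for the single-product problem (5). Therefore
$$\Theta\le\bar z+\sum_{i,x}\nu_{ix}V_i(x)\le\bar z+\sum_i\mathbb EV_i(\hat c_i)=2\bar z.$$
The second inequality is Jensen's inequality for the linear interpolation of $V_i$. ∎

### C.2. Proof of Lemma 7

Represent each MNL choice by a random ranking of the products and the outside option. Fix all types and rankings, with $k_t=k$.

We first claim that *increasing the initial inventory weakly increases every remaining inventory and enlarges every offered set.* Argue by induction over periods. Ordered inventories give nested assortments, by Lemma 6. The order could fail only if the larger system sells a product whose stock is equal in the two systems. That product is then offered in both. Since it is the customer's top choice in the larger assortment, it is sold in both. This proves the claim.

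Let $S_t^{-i}$ be the assortment offered when $\hat c_i$ is replaced by zero. By the claim, $S_t^{-i}\subseteq S_t$, and $\psi_k(S_t^{-i})$ is a nondecreasing function of $(\xi_j)_{j\ne i}$.

Let $a=\lfloor\bar c_i\rfloor$, $\sigma=\sigma_{it}(k,\cdot)$ and $\delta=\sigma(a+1)-\sigma(a)\ge0$. If $X_{it}=a+1$, then $\xi_i=1$ and product $i$ has not been sold. Removing it would then have changed no earlier choice, so $S_t\setminus\{i\}=S_t^{-i}$. Otherwise, $\sigma(X_{it})\le\sigma(a)$. In both cases,
$$\sigma(X_{it})\,\psi_k(S_t\setminus\{i\})\le\sigma(a)\,\psi_k(S_t)+\delta\,\xi_i\,\psi_k(S_t^{-i}).$$
By negative association,
$$\mathbb E[\xi_i\psi_k(S_t^{-i})]\le\mathbb E\xi_i\cdot\mathbb E\psi_k(S_t^{-i})\le\mathbb E\xi_i\cdot\mathbb E\psi_k(S_t).$$
Since $\sigma(a)+\delta\,\mathbb E\xi_i=\mathbb E\sigma(\hat c_i)$, averaging over the types and rankings proves the lemma. ∎

### C.3. Proof of Theorem 3

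Let $1/\epsilon\ge2$ be an integer. Guess the $\epsilon^{-4}$ products that earn the most in an optimal solution, together with their stocks. If $n\le\epsilon^{-4}$, guess all stocks. Let $B'\ge0$ be the remaining budget.

In (4), fix the guessed stocks and exclude every other product with $b_i>\epsilon^3B'$. Replace the cardinality constraint by
$$\sum_{i\text{ not guessed}}b_i\bar c_i\le(1-\epsilon)B'.$$
For the correct guess, the optimal solution stocks at most $\epsilon^{-3}$ excluded products. Each earns at most $\epsilon^4\mathrm{OPT}$. Remove them from the corresponding solution of (4). For each other unguessed product, mix its variables with those of zero stock, putting weight $\epsilon$ on the latter. This gives a feasible solution of value at least $(1-2\epsilon)\mathrm{OPT}$.

Take the guess with the largest LP value and round $\bar{\mathbf c}$ independently. Lemmas 6 and 7 and the revenue calculation in Theorem 2 apply unchanged. So the policy earns at least half of this value if the budget is ignored. When $\hat{\mathbf c}$ violates the budget, stock nothing instead. It remains to bound the resulting loss, and we may assume $B'>0$.

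Let $A_i$ be the event that the budget is violated after $\hat c_i$ is replaced by $\lceil\bar c_i\rceil$. It contains the actual violation event and is increasing in the other coordinates. After this replacement, the cost of the unguessed products has mean at most $(1-\epsilon+\epsilon^3)B'$ and variance at most $\epsilon^3B'^2$. Chebyshev's inequality gives
$$\mathbb P(A_i)\le\frac{\epsilon^3}{(\epsilon-\epsilon^3)^2}\le2\epsilon.$$

Let $\mathrm{Rev}_i(\hat{\mathbf c})$ be the policy's expected revenue from product $i$. By the coupling in Appendix C.2, increasing the other stocks weakly reduces the cumulative sales of $i$ at every time. By (1), $\mathrm{Rev}_i$ is nonincreasing in those stocks.

Harris's inequality states that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. Applying it conditional on $\hat c_i$ gives $\mathbb E[\mathrm{Rev}_i\mathbf 1_{A_i}]\le2\epsilon\,\mathbb E\,\mathrm{Rev}_i$. The expected revenue is therefore at least $\frac12(1-2\epsilon)^2\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. ∎
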